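# A Short Proof of Asymptotic Normality for Rank-based Nodewise Regression under the Sparse Nonparanormal Model

Claude

*Autonomous unpublished manuscript*

**Summary:** Hu and Qiu (2023) estimate nonparanormal partial correlations by nodewise lasso regression on normal scores. Their main theorem gives uniform consistency and, for pairs with zero partial correlation, a uniform linear expansion and asymptotic normality. We give a short, self-contained proof whose only probabilistic tools are three Chernoff bounds and the classical central limit theorem. We assume that the latent precision matrix has eigenvalues bounded away from zero and infinity, and that each penalty is at least a constant multiple of $\log(np)/\sqrt n$ times the $\ell_1$ norm of the corresponding regression vector. We also assume $s_0\lambda^2=o(n^{-1/2})$, where $s_0$ is the column sparsity and $\lambda$ is the largest penalty. The original assumptions imply these when the penalty exponent $\delta$ is at most the sparsity exponent $\delta_0$. The original statement leaves this relation implicit, and we show that it cannot be omitted. Under the same assumptions, the argument also gives asymptotic normality at nonzero partial correlations.

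**Key words:** Chernoff bound; high dimensionality; nonparanormal model; normal scores; partial correlation.

## 1. Introduction

Graphs of conditional dependence describe which variables in a large system interact directly. For Gaussian data, the edges of such a graph are the nonzero partial correlations. In high dimensions they can be selected by nodewise lasso regression (Meinshausen and Bühlmann, 2006) and tested through bias corrected covariances of the residuals (Liu, 2013).

The nonparanormal (NPN) model of Liu et al. (2009) requires normality only after an unknown monotone transformation of each variable. For this model, Hu and Qiu (2023) proposed regularized rank-based nodewise regression (RRNR), which applies the construction of Liu (2013) to normal scores. Their Theorem 1 shows that the estimator is uniformly consistent and has a standard normal null limit. Their multiple testing procedure is built on that theorem.

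The difficulty lies in the scores, which are dependent across observations and inaccurate at extreme ranks. Their correlations were studied in fixed dimension by Klaassen and Wellner (1997) and Hoff et al. (2014), and in high dimension by Zhao and Genest (2019) and Mai et al. (2023). The closest work to ours is Zhao (2026), who compares each column of scores with the latent Gaussian column in Euclidean norm and obtains a sharp expansion of the score correlation matrix.

In this paper, we prove Theorem 1 of Hu and Qiu (2023) without any such expansion. Two facts suffice. First, the binomial Chernoff bound puts every column of scores within distance $C\log(np)$ of its latent column. Second, the error of the $j$th nodewise regression is independent of every other column, and hence of the error made in scoring that column. The proof also removes the restriction that $p$ be polynomial in $n$, and the factor $n^\delta$ in the penalty. We do not treat their separate theorem on false discovery control.

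Section 2 sets up the model. Section 3 recalls the estimator, outlines the argument and compares it with earlier ones. The results are stated in Section 4 and discussed in Section 5. Complete proofs follow in the Supporting Information, where Appendix A contains the whole proof of the main theorem.

## 2. Preliminary and Model

For a matrix $\mathbf A$, write $\mathbf A_{(j)}$ for its $j$th column and $|\mathbf A|_\infty$ for its largest absolute entry. For a vector, $|\cdot|_q$ is the $\ell_q$ norm and $|\cdot|_0$ counts nonzero entries. The $j$th coordinate vector is $\mathbf e_j$. The standard normal distribution function and density are $\Phi$ and $\phi$. Throughout, $n,p\ge2$ and $L=\log(np)$.

We observe i.i.d. vectors $\mathbf Z_1,\dots,\mathbf Z_n\in\mathbb R^p$. There are strictly increasing functions $h_j$ such that the rows of $\mathbf X=(X_{ij})=(h_j(Z_{ij}))$ are $N(\mathbf 0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma=(\sigma_{jk})$ is invertible with unit diagonal. Taking $h_j$ increasing is the sign convention of Hu and Qiu (2023), for whom $h_j=\Phi^{-1}\circ F_j$ with $F_j$ the marginal distribution function. Let $\boldsymbol\Omega=(\omega_{jk})=\boldsymbol\Sigma^{-1}$. The NPN partial correlations are $\rho_{jk}=-\omega_{jk}(\omega_{jj}\omega_{kk})^{-1/2}$ for $j\ne k$, and $\mathcal S_0=\{(j,k):j\neq k,\ \rho_{jk}=0\}$.

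The $j$th nodewise regression has coefficient vector $\boldsymbol\beta_j=-\boldsymbol\Omega_{(j)}/\omega_{jj}$, with $\beta_{j,j}=-1$, and error vector $\boldsymbol\epsilon_{(j)}=(\epsilon_{1j},\dots,\epsilon_{nj})^{\mathrm T}=-\mathbf X\boldsymbol\beta_j$. Put $v_{jk}=\operatorname{cov}(\epsilon_{ij},\epsilon_{ik})=\boldsymbol\beta_j^{\mathrm T}\boldsymbol\Sigma\boldsymbol\beta_k$. Then $v_{jj}=1/\omega_{jj}\le1$, and $\boldsymbol\Sigma\boldsymbol\Omega=\mathbf I$ gives

$$
\boldsymbol\Sigma\boldsymbol\beta_j=-v_{jj}\mathbf e_j,\qquad v_{jk}=-\beta_{j,k}v_{kk},\qquad \rho_{jk}=-\frac{v_{jk}}{(v_{jj}v_{kk})^{1/2}}. \tag{2.1}
$$

By the first identity and joint normality,

$$
\boldsymbol\epsilon_{(j)}\sim N(\mathbf 0,v_{jj}\mathbf I_n)\ \text{ is independent of }\mathbf X_{(k)}\text{ for each }k\ne j. \tag{2.2}
$$

## 3. Method

### 3.1 *RRNR procedure*

Let $r_{ij}$ be the rank of $Z_{ij}$ in its column. This is also the rank of $X_{ij}$, and ties have probability zero. Define the scores $a_r=\Phi^{-1}(r/n)$ for $r<n$ and $a_n=\Phi^{-1}(1-n^{-2})$, whose average is $d_n=a_n/n$. Let $\mathbf Y=(a_{r_{ij}}-d_n)$ be the $n\times p$ matrix of centered scores, and let $\widehat{\boldsymbol\Sigma}=\mathbf Y^{\mathrm T}\mathbf Y/n$. The nodewise lasso estimator is any

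$$
\widehat{\boldsymbol\beta}_j\in\underset{\mathbf b:\ b_j=-1}{\arg\min}\ \Big\{\mathbf b^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf b+\lambda_j\sum_{k\ne j}|b_k|\Big\}. \tag{3.3}
$$

The residuals of regressions $j$ and $k$ have sample covariance $Q_{jk}=\widehat{\boldsymbol\beta}_j^{\mathrm T}\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\beta}_k$. In this notation, the estimators of Hu and Qiu (2023) are

$$
\widehat v_{jk}=-\big(Q_{jk}+\widehat\beta_{j,k}Q_{kk}+\widehat\beta_{k,j}Q_{jj}\big),\qquad \widehat\rho_{jk}=-\frac{\widehat v_{jk}}{(\widehat v_{jj}\widehat v_{kk})^{1/2}}. \tag{3.4}
$$

### 3.2 *Outline of the argument*

Let $\boldsymbol\Delta=\mathbf Y-\mathbf X$ be the scoring error. Its column $\boldsymbol\Delta_{(k)}$ is a function of $\mathbf X_{(k)}$ alone, and we show that its length is $O(L)$. The Cauchy–Schwarz inequality then gives $|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma|_\infty=O(L/\sqrt n)$. This crude bound is enough to control the lasso.

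The correction in (3.4) cancels the terms that are linear in the lasso error. For a pair in $\mathcal S_0$, what remains of $-n\widehat v_{jk}$ is the inner product of $\boldsymbol\epsilon_{(j)}-\boldsymbol\Delta\boldsymbol\beta_j$ and $\boldsymbol\epsilon_{(k)}-\boldsymbol\Delta\boldsymbol\beta_k$. Since $\beta_{k,j}=0$, the vector $\boldsymbol\Delta\boldsymbol\beta_k$ does not involve column $j$. By (2.2), each cross term therefore pairs a Gaussian vector with short vectors independent of it, and is negligible.

### 3.3 *Connections to the existing proofs*

The proofs of Hu and Qiu (2023) are in an online supplement that we have not been able to consult. Our comparison with their work rests on the article, which attributes a polynomial loss in the sparsity condition to the estimation of the marginal distributions. Here that step costs only logarithms.

The shortest route we know from other existing results would adapt Zhao (2026) to the present scores and then follow Liu (2013). Zhao's column bound combines a Wasserstein estimate of Bobkov and Ledoux (2019) with Gaussian concentration for Lipschitz functions. It is followed by matching expansions of the score and latent correlation matrices. We replace the first two ingredients by one Chernoff bound, and (2.2) makes the expansions unnecessary. The price is a weaker column bound, of order $L$ rather than $(\log p+\log\log n)^{1/2}$, which the theorem tolerates.

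Several ideas used here appear in earlier work. Zhao (2026) measures the scoring error column by column in Euclidean norm, and conditions on a latent column to bound a cross term. Karamikabir and Arashi (2026) compare normal order statistics with their scores rank by rank. Boucheron and Thomas (2012) use the hazard rate to obtain concentration of order statistics. In fixed dimension, the insensitivity of suitable quadratic forms to scoring is Theorem 3.1 of Hoff et al. (2014). The lasso argument is the standard one (Bickel et al., 2009; Bühlmann and van de Geer, 2011), and the cancellation in (3.4) is due to Liu (2013). None of these results is assumed in our proofs.

## 4. Theory

All limits are taken as $n\to\infty$, and $p$ and $\boldsymbol\Sigma$ may depend on $n$. Define

$$
s_0=\max_j|\boldsymbol\Omega_{(j)}|_0,\qquad s_1=\max_j|\boldsymbol\Omega_{(j)}|_1,\qquad s_{1,j}=|\boldsymbol\beta_j|_1,
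$$

$$
\lambda=\max_j\lambda_j,\qquad \eta=\sqrt{s_0}\,\lambda,\qquad \tau=C_0L/\sqrt n,
$$

where $C_0\ge1$ is the absolute constant in Proposition 1 below. We use two conditions.

**Condition 1:** The eigenvalues of $\boldsymbol\Omega$ lie in $[M^{-1},M]$ for a constant $M$.

**Condition 2:** $\lambda_j\ge4\tau s_{1,j}$ for all $j$ and all large $n$, and $\eta^2=o(n^{-1/2})$.

Condition 1 gives $v_{jj}\ge M^{-1}$, $|\boldsymbol\beta_j|_2\le M$ and $1\le s_{1,j}\le\min(s_1,M\sqrt{s_0})$. Since $\sqrt n\,\tau\ge1$ and $\tau\le\lambda$, Condition 2 gives

$$
s_0\tau\le\sqrt n\,s_0\tau^2\le\sqrt n\,\eta^2\to0. \tag{4.5}
$$

Theorem 1 of Hu and Qiu (2023) assumes Condition 1 together with

$$
p\le n^\xi,\qquad \lambda_j\asymp s_{1,j}(\log p)n^{-1/2+\delta},\qquad s_0s_1^2=o\{n^{1/2-2\delta_0}(\log p)^{-2}\}, \tag{4.6}
$$

for constants $\xi,\delta_0>0$ and $\delta\in(0,1/3)$. Their additional bound on $s_0$ follows from the last of these. They describe both $\delta$ and $\delta_0$ as arbitrarily small, without stating a relation between them. We read their theorem with $\delta\le\delta_0$, and Proposition 3 shows that it is false otherwise.

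With $\delta\le\delta_0$, (4.6) implies Condition 2. Indeed, $L\le(1+\xi)\log n=o(n^\delta)$ gives the lower bound on $\lambda_j$, and

$$
\eta^2=O\{s_0s_1^2(\log p)^2n^{-1+2\delta}\}=o(n^{-1/2}).
$$

The first proposition collects all the tail estimates that we need.

**Proposition 1:** *There are absolute constants $C$ and $C_0\ge1$ such that, if $25L^2\le n$, the following bounds hold on an event $\mathcal E$ of probability at least $1-10/(np)$:*

$$
\text{(i) }\max_j|\boldsymbol\Delta_{(j)}|_2\le CL,\qquad \text{(ii) }|\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma|_\infty\le\tau,\qquad \text{(iii) }\max_{j\ne k}|\boldsymbol\epsilon_{(j)}^{\mathrm T}\boldsymbol\Delta_{(k)}|\le CL^2 .
$$

The second is a deterministic bound on the lasso errors $\mathbf u_j=\widehat{\boldsymbol\beta}_j-\boldsymbol\beta_j$.

**Proposition 2:** *Assume Condition 1, $32Ms_0\tau\le1$, and $\lambda_j\ge4\tau s_{1,j}$ for all $j$. On $\mathcal E$, for every $j$,*

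$$
|\mathbf u_j|_2\le4M\eta,\qquad |\mathbf u_j|_1\le16Ms_0\lambda,\qquad \mathbf u_j^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf u_j\le8M\eta^2 .
$$

By (4.5), both propositions apply for large $n$ under Conditions 1 and 2. They lead to the main result.

**Theorem 1:** *Assume Conditions 1 and 2. In particular, it suffices to assume Condition 1 and (4.6) with $\delta\le\delta_0$. Then*

*(a) $\max_{j\ne k}|\widehat\rho_{jk}-\rho_{jk}|=O_p(\eta)=o_p(1)$;*

*(b) $\max_{(j,k)\in\mathcal S_0}\big|\widehat v_{jk}+n^{-1}\sum_{i=1}^n\epsilon_{ij}\epsilon_{ik}\big|=O_p(\eta^2)=o_p(n^{-1/2})$;*

*(c) $\sqrt n\,\widehat\rho_{jk}\to N(0,1)$ in distribution, uniformly over $(j,k)\in\mathcal S_0$.*

These are the three conclusions of Theorem 1 of Hu and Qiu (2023). The expansions in the proof hold for all pairs, so they also give the limit outside $\mathcal S_0$.

**Corollary 1:** *Under Conditions 1 and 2, $\sqrt n(\widehat\rho_{jk}-\rho_{jk})/(1-\rho_{jk}^2)\to N(0,1)$ in distribution, uniformly over $j\ne k$.*

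The last result shows that nothing is lost by requiring $\delta\le\delta_0$. Only $\delta_0<1/4$ needs to be considered, since otherwise (4.6) contradicts $s_0s_1^2\ge1$.

**Proposition 3:** *Let $0<\delta_0<1/4$ and $\delta_0<\delta<1/3$. There are models and penalties satisfying Condition 1 and (4.6) for which $\rho_{12}=0$ and $\sqrt n\,\widehat\rho_{12}\to\infty$ in probability.*

## 5. Discussion

The proof uses only two properties of the scores: each column of $\mathbf Y$ is a function of the same column of $\mathbf X$, and it satisfies Proposition 1(i). Under Conditions 1 and 2, with $C_0$ adjusted, Theorem 1 therefore holds for any estimated marginal transformation with these properties. Corollary 1 justifies the factor $1-\rho_{jk}^2$ that Hu and Qiu (2023) estimate in their rejection regions.

Like the original theorem, ours keeps the factor $s_{1,j}$ in the penalty. Zhao (2026) avoids such a factor in related estimation problems through a finer analysis of the gradient. We have not pursued this refinement, since the theorem does not require it.

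## Supporting Information

### Appendix A. Proof of the main theorem

We use three Chernoff bounds (Hoeffding, 1963, Theorem 1; Wainwright, 2019, Chapter 2).

- If $N\sim N(0,1)$ and $t>0$, then $\mathbb P(N>t)\le e^{-t^2/2}$.
- If $0<t<1$, then $\mathbb P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$.
- If $S\sim\operatorname{Bin}(n,q)$ and $0<r<n$, then $\exp\{-r\log\frac{r}{nq}-(n-r)\log\frac{n-r}{n(1-q)}\}$ bounds $\mathbb P(S\ge r)$ when $nq\le r$, and bounds $\mathbb P(S\le r)$ when $nq\ge r$.

**Proof of Proposition 1.** (i) Let $x_{[1]}<\dots<x_{[n]}$ be the ordered entries of a column of $\mathbf X$, and fix $r<n$. The number of entries not exceeding $x$ is $\operatorname{Bin}(n,\Phi(x))$. Hence $\mathbb P(x_{[r]}\le x)$ for $x<a_r$, and $\mathbb P(x_{[r]}>x)$ for $x>a_r$, are at most $e^{-\psi(x)}$, where

$$
\psi(x)=r\log\frac{\Phi(a_r)}{\Phi(x)}+(n-r)\log\frac{\Phi(-a_r)}{\Phi(-x)}.
$$

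With the normal hazard rate $m(x)=\phi(x)/\Phi(-x)$, differentiation gives

$$
\psi(a_r)=\psi'(a_r)=0,\qquad \psi''(x)=r\,m'(-x)+(n-r)\,m'(x).
$$

The continuous function $m'(x)=m(x)\{m(x)-x\}$ is positive, because $m(x)=\mathrm E(N\mid N>x)>x$. It tends to 1 as $x\to\infty$, by the Mills ratio expansion $m(x)=x+x^{-1}+O(x^{-3})$. So $m'\ge2c$ on $[0,\infty)$ for an absolute constant $c>0$. One of $\pm x$ is nonnegative, so $\psi''\ge2c\min(r,n-r)$ everywhere, and

$$
\mathbb P(|x_{[r]}-a_r|>t)\le2\exp\{-c\min(r,n-r)\,t^2\}.
$$

By a union bound, with probability at least $1-4/(np)$, we have $|\mathbf X|_\infty\le2\sqrt L$ and, in every column and for every $r<n$,

$$
(x_{[r]}-a_r)^2\le\frac{2L}{c\min(r,n-r)}.
$$

The normal tail bound also gives $0<a_n\le2\sqrt L$. Summing the harmonic series,

$$
\sum_{r=1}^n(x_{[r]}-a_r)^2\le\frac{4L}{c}(1+\log n)+16L=O(L^2).
$$

The entries of the corresponding column of $\boldsymbol\Delta$ are $a_r-x_{[r]}-d_n$ in some order, and $\sqrt n\,d_n\le2\sqrt{L/n}$. This proves (i).

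(ii) Write $4X_{ij}X_{ik}=(X_{ij}+X_{ik})^2-(X_{ij}-X_{ik})^2$. Summed over $i$, the two squares are distributed as $(2\pm2\sigma_{jk})\chi_n^2$. The chi-square bound therefore gives $|\mathbf X^{\mathrm T}\mathbf X/n-\boldsymbol\Sigma|_\infty\le(24L/n)^{1/2}<1$, except with probability at most $4p^2(np)^{-3}$. In particular, $|\mathbf X_{(j)}|_2\le\sqrt{2n}$. By (i) and the Cauchy–Schwarz inequality,

$$
|\mathbf Y^{\mathrm T}\mathbf Y-\mathbf X^{\mathrm T}\mathbf X|_\infty\le2\sqrt{2n}\,CL+C^2L^2=O(\sqrt n\,L),
$$

which proves (ii).

(iii) Let $j\ne k$. By (2.2), given $\mathbf X_{(k)}$, the variable $\boldsymbol\epsilon_{(j)}^{\mathrm T}\boldsymbol\Delta_{(k)}$ is centered normal with variance at most $|\boldsymbol\Delta_{(k)}|_2^2$. Its absolute value exceeds $\sqrt{6L}\,|\boldsymbol\Delta_{(k)}|_2$ with probability at most $2(np)^{-3}$. A union bound and (i) give (iii). The exceptional probabilities sum to at most $10/(np)$. $\square$

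**Proof of Proposition 2.** Put $\mathbf g_j=(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\boldsymbol\beta_j$. By (2.1) and Proposition 1(ii),

$$
\widehat{\boldsymbol\Sigma}\boldsymbol\beta_j=-v_{jj}\mathbf e_j+\mathbf g_j,\qquad |\mathbf g_j|_\infty\le\tau s_{1,j}\le\lambda_j/4. \tag{A.1}
$$

Write $\mathbf u=\mathbf u_j$, whose $j$th entry is zero. Comparing the objective (3.3) at $\widehat{\boldsymbol\beta}_j$ and $\boldsymbol\beta_j$ gives

$$
\mathbf u^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf u+2\mathbf u^{\mathrm T}\mathbf g_j\le\lambda_j\big(|\boldsymbol\beta_j|_1-|\boldsymbol\beta_j+\mathbf u|_1\big)\le\lambda_j\Big(2\sum_{l:\,\beta_{j,l}\ne0}|u_l|-|\mathbf u|_1\Big).
$$

Hence

$$
\mathbf u^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf u+\tfrac12\lambda_j|\mathbf u|_1\le2\lambda_j\sqrt{s_0}\,|\mathbf u|_2. \tag{A.2}
$$

Since $\widehat{\boldsymbol\Sigma}$ is positive semidefinite, $|\mathbf u|_1\le4\sqrt{s_0}|\mathbf u|_2$. It follows that

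$$
\mathbf u^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf u\ge\mathbf u^{\mathrm T}\boldsymbol\Sigma\mathbf u-\tau|\mathbf u|_1^2\ge(M^{-1}-16s_0\tau)|\mathbf u|_2^2\ge|\mathbf u|_2^2/(2M).
$$

Now (A.2) gives $|\mathbf u|_2\le4M\eta$, and substituting this back into (A.2) gives the other two bounds. $\square$

**Proof of Theorem 1.** We work on $\mathcal E$, whose probability tends to one. The constants in $O(\cdot)$ depend only on $M$. Steps 1 and 2 apply to all $j$ and $k$, including $j=k$.

*Step 1: removing the lasso error.* Let $B_{jk}=\boldsymbol\beta_j^{\mathrm T}\widehat{\boldsymbol\Sigma}\boldsymbol\beta_k$. By (A.1) and $s_{1,j}\le M\sqrt{s_0}$,

$$
B_{jk}=v_{jk}+\boldsymbol\beta_j^{\mathrm T}\mathbf g_k=v_{jk}+O(\eta). \tag{A.3}
$$

Expanding $Q_{jk}$ and using (A.1) again,

$$
Q_{jk}=B_{jk}-u_{j,k}v_{kk}-u_{k,j}v_{jj}+\big\{\mathbf u_j^{\mathrm T}\mathbf g_k+\mathbf u_k^{\mathrm T}\mathbf g_j+\mathbf u_j^{\mathrm T}\widehat{\boldsymbol\Sigma}\mathbf u_k\big\}. \tag{A.4}
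$$

The terms in braces are $O(\eta^2)$ by Proposition 2, with Hölder's inequality for the first two and the Cauchy–Schwarz inequality for the third. Since $u_{k,k}=0$, we get $Q_{kk}=B_{kk}+O(\eta^2)=v_{kk}+O(\eta)$. As $|\beta_{j,k}|\le M$ and $u_{j,k}=O(\eta)$,

$$
\widehat\beta_{j,k}Q_{kk}=\beta_{j,k}B_{kk}+u_{j,k}v_{kk}+O(\eta^2).
$$

The terms in $u_{j,k}$ and $u_{k,j}$ therefore cancel in (3.4), leaving

$$
\widehat v_{jk}=-\big(B_{jk}+\beta_{j,k}B_{kk}+\beta_{k,j}B_{jj}\big)+O(\eta^2). \tag{A.5}
$$

By (A.3) and (2.1), the right side is $v_{jk}+O(\eta)$. Since $v_{jj}\ge M^{-1}$ and $\eta\to0$, part (a) follows.

*Step 2: removing the scoring error.* We have

$$
nB_{jk}=(\boldsymbol\epsilon_{(j)}-\boldsymbol\Delta\boldsymbol\beta_j)^{\mathrm T}(\boldsymbol\epsilon_{(k)}-\boldsymbol\Delta\boldsymbol\beta_k).
$$

Proposition 1(i) gives $|\boldsymbol\Delta\boldsymbol\beta_j|_2\le Cs_{1,j}L$. With $w_j=\boldsymbol\epsilon_{(j)}^{\mathrm T}\boldsymbol\Delta_{(j)}/n$, Proposition 1(iii) gives $\boldsymbol\epsilon_{(j)}^{\mathrm T}\boldsymbol\Delta\boldsymbol\beta_k=n\beta_{k,j}w_j+O(s_{1,k}L^2)$. Thus

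$$
B_{jk}=\frac1n\sum_{i=1}^n\epsilon_{ij}\epsilon_{ik}-\beta_{k,j}w_j-\beta_{j,k}w_k+O\Big(\frac{s_{1,j}s_{1,k}L^2}{n}\Big). \tag{A.6}
$$

The remainder is $O(\eta^2)$ because $s_{1,j}L/\sqrt n\le\lambda\le\eta$. For $(j,k)\in\mathcal S_0$ we have $\beta_{j,k}=\beta_{k,j}=0$, so (A.5) and (A.6) give (b).

*Step 3: the limit.* Put $\zeta_{ij}=\epsilon_{ij}/\sqrt{v_{jj}}$. Uniformly over $\mathcal S_0$, Steps 1 and 2 give

$$
\sqrt n\,\widehat\rho_{jk}=\{1+O(\eta)\}\Big\{n^{-1/2}\sum_{i=1}^n\zeta_{ij}\zeta_{ik}+O(\sqrt n\,\eta^2)\Big\}.
$$

Here $v_{jk}=0$, so each summand is a product of two independent standard normal variables. The law of the sum depends only on $n$, and the central limit theorem proves (c). $\square$

### Appendix B. Proofs of the additional results

Theorem 1 does not depend on this appendix.

**Proof of Corollary 1.** Work on $\mathcal E$. Write $\rho=\rho_{jk}$ and $R_{jk}=B_{jk}/(v_{jj}v_{kk})^{1/2}$. By (A.3), $R_{jk}=-\rho+O(\eta)$, while $R_{jj}$ and $R_{kk}$ are $1+O(\eta)$. By (A.5), (2.1) and a first-order Taylor expansion,

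$$
\widehat\rho_{jk}=\frac{R_{jk}+\rho(R_{jj}+R_{kk})}{(R_{jj}R_{kk})^{1/2}}+O(\eta^2)=\rho+R_{jk}+\frac\rho2(R_{jj}+R_{kk})+O(\eta^2).
$$

In (A.6), the term $w_j$ contributes $-\rho w_j/v_{jj}$ to $R_{jk}$ and $2w_j/v_{jj}$ to $R_{jj}$. It therefore cancels, as does $w_k$, and

$$
\widehat\rho_{jk}-\rho=\frac1n\sum_{i=1}^n\Big\{\zeta_{ij}\zeta_{ik}+\frac\rho2(\zeta_{ij}^2+\zeta_{ik}^2)\Big\}+O(\eta^2).
$$

Since $\operatorname{corr}(\zeta_{ij},\zeta_{ik})=-\rho$, the variables $N_i^{\pm}=(\zeta_{ij}\pm\zeta_{ik})/\{2(1\mp\rho)\}^{1/2}$ are independent standard normal. The $i$th summand equals $1-\rho^2$ times $\{(N_i^+)^2-(N_i^-)^2\}/2$, which has a fixed law with mean 0 and variance 1. Finally, Condition 1 gives $1-\rho^2=(\omega_{jj}\omega_{kk}-\omega_{jk}^2)/(\omega_{jj}\omega_{kk})\ge M^{-4}$. The central limit theorem completes the proof. $\square$

**Proof of Proposition 3.** Let $p=n$, $s=\lceil n^{1/4-\delta}\rceil$ and $J=\{3,\dots,s+2\}$. To define a latent row $X=(X_1,\dots,X_p)^{\mathrm T}$, take $N_1,N_2,X_3,\dots,X_p$ independent standard normal and set

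$$
X_j=\frac1{2\sqrt s}\sum_{l\in J}X_l+\frac{\sqrt3}{2}N_j,\qquad j=1,2.
$$

This linear map and its inverse have bounded operator norms, so Condition 1 holds. We have $\rho_{12}=0$, $s_0=s+2$, $s_1\asymp\sqrt s$, and $\beta_{1,l}=\beta_{2,l}=1/(2\sqrt s)$ for $l\in J$. Take $\lambda_j=s_{1,j}(\log p)n^{-1/2+\delta}$. Since $s_0s_1^2\asymp\max(1,n^{1/2-2\delta})$, (4.6) holds. Moreover,

$$
\lambda_1=\lambda_2\asymp\lambda,\qquad s_0\tau\to0,\qquad s_1\tau=o(\lambda),\qquad \eta\to0,\qquad \sqrt n\,\eta^2\to\infty .
$$

Propositions 1 and 2 therefore apply for large $n$, and so do (A.1), (A.3), (A.4) and (A.6). Work on $\mathcal E$.

We first isolate the bias. Here $|\mathbf g_j|_\infty=o(\lambda)$, so $\mathbf u_j^{\mathrm T}\mathbf g_k=o(\eta^2)$ and $Q_{jj}-v_{jj}=\boldsymbol\beta_j^{\mathrm T}\mathbf g_j+O(\eta^2)=o(\eta)$. Also $|(\widehat{\boldsymbol\Sigma}-\boldsymbol\Sigma)\mathbf u_j|_\infty\le\tau|\mathbf u_j|_1=o(\lambda)$, and (A.6) gives $B_{12}=O_p(n^{-1/2})+o(\lambda^2)=o_p(\eta^2)$. Substituting (A.4) into (3.4) yields

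$$
-\widehat v_{12}=\mathbf u_1^{\mathrm T}\boldsymbol\Sigma\mathbf u_2+o_p(\eta^2). \tag{B.1}
$$

For $j=1,2$ and $l\ge3$, put

$$
c_{j,l}=(\boldsymbol\Sigma\mathbf u_j)_l=u_{j,l}+\frac{u_{j,3-j}}{2\sqrt s}\,\mathbb I(l\in J).
$$

The variable $\mathbf u_j^{\mathrm T}X$ equals $\sum_{l\ge3}c_{j,l}X_l$ plus a multiple of $N_{3-j}$. Hence $\mathbf u_1^{\mathrm T}\boldsymbol\Sigma\mathbf u_2=\sum_{l\ge3}c_{1,l}c_{2,l}$.

The optimality conditions for (3.3) state that $(\widehat{\boldsymbol\Sigma}\widehat{\boldsymbol\beta}_j)_l=-\lambda_1z_{j,l}/2$, where $|z_{j,l}|\le1$ and $z_{j,l}=\operatorname{sign}(\widehat\beta_{j,l})$ if $\widehat\beta_{j,l}\neq0$. By the bounds above, uniformly in $l\ge3$,

$$
c_{j,l}+\lambda_1z_{j,l}/2=o(\lambda). \tag{B.2}
$$

If $l\notin J$, then $c_{j,l}=\widehat\beta_{j,l}$. A nonzero value would make the left side of (B.2) at least $\lambda_1/2$ in absolute value, so $c_{j,l}=0$ for large $n$.

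If $l\in J$, then (B.2) and $u_{j,3-j}=O(\eta)$ give $u_{j,l}=O(\lambda)=o(s^{-1/2})$. Thus $\widehat\beta_{j,l}>0$ and $c_{j,l}=-\lambda_1/2+o(\lambda)$.

Consequently $\mathbf u_1^{\mathrm T}\boldsymbol\Sigma\mathbf u_2=\{1+o(1)\}s\lambda_1^2/4\asymp\eta^2$. Since $\widehat v_{11},\widehat v_{22}\to3/4$ and $\sqrt n\,\eta^2\to\infty$, (B.1) shows that $\sqrt n\,\widehat\rho_{12}\to\infty$ in probability. $\square$
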